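# The Least Mean Width of Quantile Treatment Effect Bands with Weak Proxies and Arbitrary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal causal learning recovers counterfactual distributions from two proxies of an unobserved confounder. Inverting simultaneous CDF bands then gives a band for the quantile treatment effect that needs no density but tends to overcover. This paper determines, with its exact constant, the least mean width that a simultaneous band can have. The outcome distributions may have atoms, gaps, unbounded densities or Cantor components. First, we express the constant through the Lebesgue decomposition of the two quantile functions. Errors in the two treatment arms may cancel on the absolutely continuous parts, but are paid for separately on the singular parts. Second, we construct one uniformly valid band that attains the constant without estimating this decomposition. Finally, for categorical proxies, we prove that no band does better in the local minimax sense. Both bounds hold when proxy strength tends to zero more slowly than $n^{-1/2}$. Under a nondegeneracy condition, the best inversion band is efficient if and only if the product of the derivatives of the two quantile functions vanishes almost everywhere. Its loss can be arbitrarily large.

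## 1 Introduction

Proximal causal learning adjusts for an unobserved confounder by solving two bridge equations in observed proxies (Miao et al., 2018; Cui et al., 2024). Wang et al. (2026) constructed simultaneous bands for the counterfactual CDFs under weak proxies and inverted them to obtain bands for the quantile treatment effect (QTE). They assess these bands by their mean width. In their simulations, nominal 95% bands cover 99.8%–100% of the time.

They also note that the width at a given quantile level has no universal rate. The mean width does have one: it is $O_p(n^{-1/2})$ for every outcome distribution, because the integral over levels telescopes. There is therefore a constant to optimize even where the usual efficiency theory for quantiles does not apply. Finding it raises three challenges.

*First*, the quantile process need not converge, even in $L^1$, so there is no evident candidate for the constant. *Second*, a band must adapt to an unknown mixture of regular and irregular behavior without losing coverage. *Third*, a lower bound must cover all bands, although the target is not pointwise differentiable and the bridge equations are nearly singular.

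First, we identify the constant. Let $g=(g_0,g_1)$ be the Gaussian limit of the two CDF errors, indexed by quantile level. Decompose the quantile function of arm $a$ as $dQ_a=\dot Q_a\,d\tau+d\nu_a$, with $\nu_a$ singular. The least area over an interval $\mathcal T$ of levels is $\mathcal A/\sqrt n$, where $\mathcal A$ is the infimum of
$$
2\int_{\mathcal T}b\,d\tau+2\int_{\mathcal T}c_0\,d\nu_0+2\int_{\mathcal T}c_1\,d\nu_1
$$
over nonrandom functions such that $|\dot Q_1g_1-\dot Q_0g_0|\le b$, $|g_0|\le c_0$ and $|g_1|\le c_1$ hold throughout $\mathcal T$ with probability at least $1-\alpha$.

Second, we attain $\mathcal A$ by *tilted inversion* (Theorem 3.1). The method removes a linear trend from each estimated quantile function, inverts what remains, and bounds the two trends jointly. It is valid for any choice of trends, so they can be chosen to minimize the observed area.

Finally, we prove the matching lower bound (Theorem 3.2) and characterize when inversion is efficient (Theorem 3.3).

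Three examples show the size of the effects. In the weak-proxy design that Wang et al. use to prove sharpness of their bias bound, every inversion band is asymptotically at least $\sqrt2$ times as wide as ours. With $d$-valued proxies the ratio can be at least of order $\sqrt{d/\log d}$. For a binary outcome, the true constant is 61% larger than a formal delta-method calculation suggests.

## 2 Background and Notation

We observe $n$ independent copies of $O=(Y,A,Z,W,X)$, with outcome $Y$, treatment $A\in\{0,1\}$, proxies $Z,W$ and covariates $X$. The counterfactual CDFs are $F_a$, their quantile functions are $Q_a$, and the QTE is $\Delta_Q=Q_1-Q_0$. The measure $dQ_a$ is the image of Lebesgue measure under $F_a$.

Fix $\alpha\in(0,1)$ and a threshold interval $\mathcal Y=[y_L,y_U]$ of length $L$. Fix levels $\mathcal T=[\tau_L,\tau_U]$ and an enlargement $\mathcal T^+=[\tau_L-\eta_0,\tau_U+\eta_0]\subset(0,1)$. Write $\epsilon=n^{-1/2}$.

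A *band* $B$ is a measurable, possibly randomized family of intervals $B(\tau)$. It *covers* if $\Delta_Q(\tau)\in B(\tau)$ for all $\tau\in\mathcal T$. Its area is $|B|=\int_{\mathcal T}\operatorname{length}B(\tau)\,d\tau$, and its mean width is $|B|/(\tau_U-\tau_L)$.

### 2.1 Proximal Identification and Estimation

The outcome bridge $h_{a,y}(W,X)$ and treatment bridge $q_a(Z,X)$ solve
$$
E[\mathbf 1\{Y\le y\}-h_{a,y}\mid A=a,Z,X]=0,\qquad E[\mathbf 1\{A=a\}q_a\mid W,X]=1 .
$$
Under the proximal identification conditions,
$$
F_a(y)=Eh_{a,y}=E[\mathbf 1\{A=a\}q_a\mathbf 1\{Y\le y\}].
$$
As is usual in proximal efficiency theory, we treat this as a functional of the observed law. Its influence function is
$$
\varphi_{a,y}=h_{a,y}-F_a(y)+\mathbf 1\{A=a\}q_a\,(\mathbf 1\{Y\le y\}-h_{a,y}).
$$

For basis vectors $b_W,b_Z$ of dimension $d_n$, let $\Sigma_a=E[\mathbf 1\{A=a\}b_Zb_W^\top]$. Proxy strength is $\kappa_n=\min_a\sigma_{\min}(\Sigma_a)$. We use two objects from Wang et al. (2026): the cross-fitted doubly robust estimate $\widehat F_a$ with ridge-estimated bridges, and the multiplier process $\widehat{\mathbb G}^\xi_a(y)=\epsilon\sum_i\xi_i\widehat\varphi_{a,y}(O_i)$ with Rademacher $\xi_i$. Both are step functions of $y$. The law $P_n$ of $O$ may change with $n$.

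**Definition 2.1.** A sequence $(P_n)$ is *admissible* if the following hold for both arms.

- **(a)** $F_{a,n}$ is a CDF, $\limsup F_{a,n}(y_L)<\min\mathcal T^+$, and $\liminf F_{a,n}(y_U)>\max\mathcal T^+$.
- **(b)** The functions $\varphi_{a,y}$, $y\in\mathcal Y$, are càdlàg in $y$, are bounded, and have polynomial uniform covering numbers, with constants free of $n$.
- **(c)** Uniformly in $y\in\mathcal Y$,
$$
\sqrt n\,(\widehat F_a-F_{a,n})(y)=\epsilon\sum_i\varphi_{a,y}(O_i)+o_p(1),\qquad
\widehat{\mathbb G}_a^\xi(y)=\epsilon\sum_i\xi_i\varphi_{a,y}(O_i)+o_p(1).
$$
- **(d)** For some $\delta_n\to0$ and all $y,y'\in\mathcal Y$,
$$
\|\varphi_{a,y}-\varphi_{a,y'}\|_{L_2(P_n)}\le\delta_n\{1+\sqrt n\,|F_{a,n}(y)-F_{a,n}(y')|\}.
$$

Wang et al. derive the expansions in (c) in their Theorem 3.1 and Appendix C. Condition (d) is invariant under increasing transformations of $Y$, so it places no restriction on densities. When $\|b_Z\|_2\le C\sqrt{d_n}$, it follows from their rate condition $\sqrt{d_n/n}=o(\kappa_n)$ and vanishing approximation error (Appendix A.1).

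The following case has primitive conditions. It includes the designs of Wang et al.'s simulations and, with constant proxies, randomized experiments.

**Definition 2.2.** A sequence satisfying (a) is *categorical* if:

- $(W,X)$ and $(Z,X)$ range over fixed finite sets of equal size, and $b_W,b_Z$ are the indicator bases;
- the cell probabilities of $(W,X)$ and $(A,Z,X)$ are bounded away from zero;
- the bridges are uniformly bounded and $\sqrt n\,\kappa_n\to\infty$;
- $P_n(A=a,Y\in dy)\le C\,F_{a,n}(dy)$.

The last condition holds with $C=1$ whenever $F_{a,n}$ is the law of $Y(a)$.

**Proposition 2.1.** *With both ridge parameters equal to $1/n$, every categorical sequence is admissible.*

Appendix A.1 gives the proof.

### 2.2 Indexing by Quantile Level

We handle atoms by the distributional transform (Rüschendorf, 2009). A *completed threshold* is a pair $u=(y,\lambda)\in(y_L,y_U]\times[0,1]$, and $y(u)$ denotes its first coordinate. Any càdlàg function $H$ extends to completed thresholds by
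$$
H(u)=(1-\lambda)H(y-)+\lambda H(y).
$$
If $H(y_L)<\tau\le H(y_U)$, let $u_H(\tau)=(y,\lambda)$, where $y=\inf\{y'\in\mathcal Y:H(y')\ge\tau\}$ and $\lambda$ is the largest solution of $H(y,\lambda)=\tau$. Put $\phi_{a,\tau}=\varphi_{a,u_{F_{a,n}}(\tau)}$.

An admissible sequence *converges to* $(F_0,F_1,g)$ if two conditions hold. First, $F_{a,n}\to F_a$ in total variation. Second, the covariances $E[\phi_{a,\tau}\phi_{a',\tau'}]$ converge, uniformly near $\mathcal T$, to those of a centered Gaussian process $g=(g_0,g_1)$ with continuous paths.

Every admissible constant sequence converges. Indeed, (d) makes $\tau\mapsto\phi_{a,\tau}$ continuous in $L_2$ (see Appendix B.1), and (b) then gives continuous paths by Dudley's theorem.

### 2.3 Related Work and Challenges

Delta-method QTE bands require smooth positive densities (Chernozhukov et al., 2013). The inversion bands of Chernozhukov et al. (2020) do not. Those authors show that inversion preserves joint coverage of the two quantile functions, and note that it can be conservative for their difference. Wang et al. (2026) and a later study under unmeasured confounding (arXiv:2612.12478) also build the QTE band from two quantile bands.

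At a single level, Goldman and Kaplan (2018) and arXiv:2401.10233 shorten intervals for a quantile difference using estimated local slopes. Average width has been optimized in Gaussian problems by Naiman (1984) and Kendall et al. (2007). We know of no efficiency bound for QTE bands that covers arbitrary outcome distributions, even for two independent samples.

*Challenge 1: A width constant without a limiting quantile process.* Beare and Kaji (2025) prove that the empirical quantile process converges in $L^1$ only if the quantile function is locally absolutely continuous. The constant must also account for singular parts.

*Challenge 2: Adaptation with uniform coverage.* A singular quantile function can resemble an absolutely continuous one at any given resolution. Coverage must not depend on telling them apart.

*Challenge 3: A lower bound for all bands.* The bound must hold as $\kappa_n\to0$. It must also decide whether errors can cancel on a singular part shared by the two arms.

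## 3 Optimal Simultaneous Inference for the Quantile Treatment Effect

Section 3.1 addresses Challenge 1 by defining the constant. Section 3.2 addresses Challenge 2 by attaining it. Section 3.3 addresses Challenge 3, and Section 3.4 compares the result with inversion.

### 3.1 The Width Constant

Fix a limit $(F_0,F_1,g)$ and write $dQ_a=\dot Q_a\,d\tau+d\nu_a$. For a set $\mathcal K\subset C(\mathcal T)^2$ of paths $f=(f_0,f_1)$, define
$$
\mathcal W(\mathcal K)=2\int_{\mathcal T}\sup_{f\in\mathcal K}|\dot Q_1f_1-\dot Q_0f_0|\,d\tau
+2\sum_{a=0}^1\int_{\mathcal T}\sup_{f\in\mathcal K}|f_a|\,d\nu_a ,
\tag{1}
$$
$$
\mathcal A=\mathcal A(\alpha)=\inf\{\mathcal W(\mathcal K):P(g\in\mathcal K)\ge1-\alpha\}.
\tag{2}
$$
This is the constant of the introduction, with $b,c_0,c_1$ the three suprema in (1). If both outcomes have continuous positive densities, only the first term is present, and $\mathcal A$ is the least area of a band for the delta-method limit. If both outcomes have finite support, only the second term is present.

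**Lemma 3.1.** *$\mathcal A(\alpha)$ is finite and convex as a function of $\log(1-\alpha)$. In particular, it is locally Lipschitz in $\alpha$.*

Appendix A.2 gives the proof.

### 3.2 Tilted Inversion

*The band for a fixed tuning.* A *tuning* is $\vartheta=(r_0,r_1,c_0,c_1,b,\eta)$. Its first five entries are polynomials with rational coefficients that are positive on $\mathcal T^+$, and $\eta\in(0,\eta_0/2]$ is rational. Define
$$
N_\vartheta(f)=\sup_{\mathcal T}\ \max\Big\{\frac{|f_0|}{c_0},\frac{|f_1|}{c_1},\frac{|r_1f_1-r_0f_0|}{b}\Big\}.
$$
Let $\widehat g^\xi_a(\tau)=\widehat{\mathbb G}_a^\xi(u_{\widehat F_a}(\tau))$. Let $\widehat t$ be $\eta$ plus the conditional $(1-\alpha)$-quantile of $N_\vartheta(\widehat g^\xi)$.

For $\tau\in\mathcal T^+$, let $I_a(\tau)$ be the smallest closed interval containing
$$
\Big\{\,y(u)-r_a(\tau)\{\widehat F_a(u)-\tau\}\ :\ |\widehat F_a(u)-\tau|\le\epsilon\,\widehat t\,c_a(\tau)\Big\}.
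\tag{3}
$$
The band is
$$
B_\vartheta(\tau)=I_1(\tau)-I_0(\tau)+\epsilon\,\widehat t\,[-b(\tau),b(\tau)].
\tag{4}
$$
If some $u_{\widehat F_a}(\tau)$ is undefined, an event of vanishing probability, return $[-L,L]$.

Setting $r_a=b=0$ gives a weighted inversion band. When $r_a$ is close to $\dot Q_a$, the interval $I_a$ accounts mainly for the singular part of $Q_a$.

*Choosing the tuning.* Put $\omega(\tau)=(1-\operatorname{dist}(\tau,\mathcal T)/\eta)_+$ and
$$
\widehat J(\vartheta)=\sqrt n\int\omega(\tau)\operatorname{length}B_\vartheta(\tau)\,d\tau\ \ge\ \sqrt n\,|B_\vartheta| .
$$
Enumerate the tunings as $\vartheta_1,\vartheta_2,\dots$, and draw independent uniform variables $V_k$ on $[0,1]$. For an integer $m$, report
$$
\widehat B=B_{\vartheta_{\widehat k}},\qquad \widehat k=\arg\min_{k\le m}\{\widehat J(\vartheta_k)+V_k/m\}.
\tag{5}
$$
Adding noise to stabilize a selection is a known device (Zrnic and Jordan, 2023). Vanishing noise suffices here because the scaled area is asymptotically nonrandom for every outcome distribution (Lemma B.1).

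**Theorem 3.1.** *Let $\mathcal P_n$ be classes of laws such that every sequence $P_n\in\mathcal P_n$ is admissible. There is $m=m_n\to\infty$, depending only on these classes, for which:*

*(i) $\displaystyle\liminf_{n}\inf_{P\in\mathcal P_n}P(\widehat B\text{ covers})\ge1-\alpha$;*

*(ii) along every convergent sequence $P_n\in\mathcal P_n$, $\ \sqrt n\,|\widehat B|\le\mathcal A+o_p(1)$.*

*Part (i) also holds for every fixed $m$.*

Appendix B gives the proof.

### 3.3 The Matching Lower Bound

For $\beta\in[0,1)$, obtain $P_n^\beta$ from $P_n$ by replacing the treated outcome with $y_U+1$, independently with probability $\beta$. This moves the law by at most $\beta$ in total variation. It preserves $\kappa_n$ and the proximal conditional independences. Define
$$
\mathcal N_n(\beta,M)=\{P:|dP/dP_n^\beta-1|\le M/\sqrt n\},
$$
$$
\pi_n(B;w,\beta,M)=\inf_{P\in\mathcal N_n(\beta,M)}P\big(B\text{ covers},\ \sqrt n\,|B|\le w\big),
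$$
where coverage refers to the QTE of $P$.

**Theorem 3.2.** *Let $(P_n)$ be categorical and convergent, and suppose the limits $Q_0,Q_1$ do not jump at $\tau_L$ or $\tau_U$.*

*(i) Let $w<\mathcal A$. For Lebesgue-almost every sufficiently small $\beta>0$ there is $M<\infty$ such that every sequence of bands satisfies*
$$
\liminf_n\pi_n(B_n;w,\beta,M)<1-\alpha .
$$
*If $\nu_0$ and $\nu_1$ are mutually singular on $\mathcal T$, this also holds with $\beta=0$, and then with $\limsup$.*

*(ii) Let $w>\mathcal A$. For a sequence $m_n$ not depending on $(w,\beta,M)$, all sufficiently small $\beta\ge0$ and all $M$,*
$$
\liminf_n\pi_n(\widehat B;w,\beta,M)\ge1-\alpha .
$$

Appendix C gives the proof. Thus $\mathcal A$ is the exact local minimax area. The endpoint condition excludes only countably many values of $\tau_L$ and $\tau_U$. Weak proxies affect the constant only through the covariance of $g$.

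The neighborhoods consist of observed laws that satisfy the bridge equations. Appendix C.4 shows that, at a fixed law satisfying an overlap condition, they also consist of latent-variable causal models.

### 3.4 When Inversion Is Efficient

A *difference band* has the form $B_1-B_0$, where $B_a$ is a band for $Q_a$. We count it as covering when both $B_a$ cover, which is how inversion is calibrated. Define $\mathcal A^{\rm inv}$ as in (2), with $\mathcal W$ replaced by
$$
\mathcal W^{\rm inv}(\mathcal K)=2\sum_a\int_{\mathcal T}\sup_{f\in\mathcal K}|f_a|\,dQ_a .
$$

**Theorem 3.3.** *(i) Among difference bands, Theorem 3.1 and the case $\beta=0$ of Theorem 3.2 hold with $\mathcal A^{\rm inv}$ in place of $\mathcal A$. No condition on $\nu_0,\nu_1$ is needed.*

*(ii) Always $\mathcal A\le\mathcal A^{\rm inv}$. If $g(\tau)$ has a nonsingular covariance matrix for each $\tau\in\mathcal T$, then*
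$$
\mathcal A=\mathcal A^{\rm inv}\iff \dot Q_0\dot Q_1=0\ \text{ almost everywhere on }\mathcal T .
$$

Appendix D gives the proof. Optimally weighted inversion is therefore efficient among all bands as soon as one potential outcome has finite support. In the nonsingular case, it is strictly inefficient as soon as the two absolutely continuous parts overlap.

## 4 Examples

The examples are calculated analytically. Let $X$ be constant and $U$ uniform on $\{0,\dots,d-1\}$. Independently given $U$, let $W=U$ with probability $1/2$ and $Z=U$ with probability $2n^{-1/4}$; otherwise draw them uniformly. Let $A$ be an independent fair coin. Then $q_a=2$ and, for fixed $d$, $\kappa_n\asymp n^{-1/4}$.

*Example 1: Independent uniform outcomes.* Let $Y(a)$ be uniform on $[0,1]$ and independent of everything else. For $d=2$ this is the sharpness design of Wang et al. (2026). Here $\dot Q_a=1$ and $g_a=\sqrt2\,\mathbb B_a$, with independent Brownian bridges $\mathbb B_a$.

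Let $\mathcal A_{\mathbb B}$ be the least area of a symmetric $(1-\alpha)$-band for one Brownian bridge on $\mathcal T$. Since $g_1-g_0$ is twice a Brownian bridge, $\mathcal A=2\mathcal A_{\mathbb B}$. Each arm of a difference band must cover with probability at least $1-\alpha$, so
$$
\mathcal A^{\rm inv}\ge2\sqrt2\,\mathcal A_{\mathbb B}=\sqrt2\,\mathcal A .
$$
Any inversion band needs at least twice the sample size to reach the same mean width.

*Example 2: A predictive outcome proxy.* Let $Y(a)=(W+E_a)/d$, with independent $E_a$ uniform on $[0,1]$. Again $\dot Q_a=1$, but now $h_{a,y}=P(Y\le y\mid W)$ and
$$
\varphi_{1,y}-\varphi_{0,y}=2(2A-1)(\mathbf 1\{Y\le y\}-h_{1,y}).
$$
On $[j/d,(j+1)/d]$, the process $g_1-g_0$ is therefore $2d^{-1/2}\mathbb B_j(d\tau-j)$ for a Brownian bridge $\mathbb B_j$. The bound $P(\sup|\mathbb B_j|>k)\le2e^{-2k^2}$ gives
$$
\mathcal A\le(\tau_U-\tau_L)\sqrt{8\log(2d/\alpha)/d}.
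$$
Meanwhile $\operatorname{Var}g_a(\tau)\ge\tau(1-\tau)$, so $\mathcal A^{\rm inv}\ge4\Phi^{-1}(1-\alpha/2)\int_{\mathcal T}\sqrt{\tau(1-\tau)}\,d\tau$. The ratio is unbounded in $d$.

*Example 3: A shared jump.* Let the $Y(a)$ be independent fair coins, with $1/2$ interior to $\mathcal T$. Then $\dot Q_a=0$ and $\nu_0=\nu_1=\delta_{1/2}$. The variables $g_a(1/2)$ are independent with variance $\sigma^2=1/2$. By symmetry and log-concavity the optimal $c_0,c_1$ are equal, so
$$
\mathcal A=4\sigma\,\Phi^{-1}\!\Big(\frac{1+\sqrt{1-\alpha}}2\Big)\approx8.95\,\sigma\qquad(\alpha=0.05).
$$
The formal delta-method limit is the measure $g_0\,dQ_0-g_1\,dQ_1$. It suggests $2\sqrt2\,\sigma\,\Phi^{-1}(0.975)\approx5.54\,\sigma$, which Theorem 3.2 shows to be unattainable.

## 5 Discussion

The mean width of a QTE band has an exact efficiency theory that needs no smoothness of the outcome distribution. The delta method and band inversion describe its two extreme cases, and tilted inversion attains the bound in all cases.

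The results are first-order asymptotic. The sequence $m_n$ comes from a diagonal argument and is not explicit. In practice one would use a fixed finite list of tunings, which keeps coverage and asymptotically does at least as well as the best criterion on the list, up to the added noise. The upper bound applies to general proxies, but the lower bound is proved only for categorical proxies and covariates. The regime $\kappa_n=O(n^{-1/2})$ is not covered.

## A Proofs for Admissibility and the Width Constant

### A.1 Proof of Proposition 2.1

Each $\varphi_{a,y}$ is a bounded linear combination of indicators of cells of $(A,Z,W,X)$, plus a bounded function not depending on $y$ times $\mathbf 1\{Y\le y\}$. The coefficients are càdlàg in $y$. This gives (b).

We use Proposition 3.1 and Corollary 3.1 of Wang et al. (2026). Take fixed dimension, no approximation error, bounded coefficients, $\sqrt n\kappa_n\to\infty$, and ridge parameters $o(\kappa_n/\sqrt n)$. Their results then give bridge errors $O_p(\epsilon/\kappa_n)$ and population bias $O_p(\epsilon^2/\kappa_n)$, uniformly over folds and thresholds. Here these are $o_p(1)$ and $o_p(\epsilon)$.

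The estimated and true summands thus differ by a linear combination, with uniformly $o_p(1)$ coefficients, of cell indicators and their products with $\mathbf 1\{Y\le y\}$. On each fold, the empirical and multiplier processes of those functions are $O_p(1)$. Centering at $\widehat F_a$ adds $O_p(\epsilon)$ to the multiplier process. This gives (c).

The coefficient vector of $h_{a,y}$ is $\Sigma_a^{-1}E[\mathbf 1\{A=a\}b_Z\mathbf 1\{Y\le y\}]$. With $x=|F_{a,n}(y)-F_{a,n}(y')|$, the domination condition gives $\|h_{a,y}-h_{a,y'}\|_\infty\le Cx/\kappa_n$. Hence
$$
\|\varphi_{a,y}-\varphi_{a,y'}\|_2\le C(x/\kappa_n+\sqrt x)\le C(\epsilon/\kappa_n+\sqrt\epsilon)(1+\sqrt n\,x),
$$
which is (d). ∎

For general bases, suppose the Gram matrices are bounded, $\|b_Z\|_2\le C\sqrt{d_n}$, and the $L_2$ approximation error of $h_{a,y}$ is at most $b_{h,n}$. The same calculation gives $\|h_{a,y}-h_{a,y'}\|_2\le2b_{h,n}+C\sqrt{d_n}\,x/\kappa_n$. This proves the claim about (d) made after Definition 2.1.

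### A.2 Proof of Lemma 3.1

The functional $\mathcal W$ is monotone, positively homogeneous and subadditive under Minkowski sums. It is unchanged by taking closed convex hulls. Since $dQ_a(\mathcal T)\le L$, the $\zeta$-neighborhood $\mathcal K^\zeta$ in supremum norm satisfies
$$
\mathcal W(\mathcal K^\zeta)\le\mathcal W(\mathcal K)+4L\zeta .
\tag{6}
$$
Taking a large ball shows that $\mathcal A<\infty$.

Gaussian measures are log-concave (Borell, 1974): the closure of $\lambda\mathcal K+(1-\lambda)\mathcal K'$ has probability at least $P(g\in\mathcal K)^\lambda P(g\in\mathcal K')^{1-\lambda}$. Its cost is at most $\lambda\mathcal W(\mathcal K)+(1-\lambda)\mathcal W(\mathcal K')$. This is the asserted convexity. ∎

### A.3 Continuity of the Width Constant

**Lemma A.1.** *Suppose $g^j\rightsquigarrow g$ in $C(\mathcal T)^2$, $\dot Q^j_a\to\dot Q_a$ in $L^1(\mathcal T)$, and $\nu_a^j|_{\mathcal T}\to\nu_a|_{\mathcal T}$ weakly. Then $\mathcal A^j\to\mathcal A$.*

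*Proof.* Fix $\zeta>0$. By tightness, some compact $\mathcal C$ has probability at least $1-\zeta$ under all these laws. The functions $\sup_{f\in\mathcal K}|f_a|$, for $\mathcal K\subset\mathcal C$, are uniformly bounded and equicontinuous. Hence $\mathcal W^j(\mathcal K)\to\mathcal W(\mathcal K)$ uniformly over $\mathcal K\subset\mathcal C$.

For large $j$, the Prokhorov distance between the laws of $g^j$ and $g$ is below $\zeta$. If $\mathcal K$ has probability $p$ under one of them, then $(\mathcal K\cap\mathcal C)^\zeta$ has probability at least $p-2\zeta$ under the other. By (6), for large $j$,
$$
\mathcal A(\alpha+2\zeta)-C\zeta\le\mathcal A^j(\alpha)\le\mathcal A(\alpha-2\zeta)+C\zeta .
$$
Lemma 3.1 completes the proof. ∎

## B Derivation and Proof for Tilted Inversion

### B.1 Consequences of Admissibility

Conditions (b)–(d) extend to completed thresholds. For (b) and (c), take left limits and two-point convex combinations. For (d), if $y(u)<y(u')$, then $\varphi_{a,u'}-\varphi_{a,u}$ is a convex combination of four differences. The corresponding increments of $F_{a,n}$ are nonnegative and have the same convex combination equal to $F_{a,n}(u')-F_{a,n}(u)$. If $y(u)=y(u')$, both increments are the same fraction of one jump.

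Write $G_{a,n}=\sqrt n(\widehat F_a-F_{a,n})$ and $g_{a,n}(\tau)=G_{a,n}(u_{F_{a,n}}(\tau))$, with $g_n=(g_{0,n},g_{1,n})$. Let $g^{(n)}$ be the centered Gaussian process with the covariance of $\phi$ under $P_n$.

For a bounded class with polynomial uniform covering numbers, the expected oscillation of the empirical process over $L_2$-distance $\delta\le1/2$ is at most
$$
C\{\delta\sqrt{\log(1/\delta)}+\epsilon\log(1/\delta)\}
$$
(van der Vaart and Wellner, 2011, Theorem 2.1). The same holds after multiplication by Rademacher signs, and Dudley's bound gives the Gaussian analogue. Together with (c) and (d), this yields:

**(E1)** $G_{a,n}$ and $\widehat{\mathbb G}_a^\xi$ are $O_p(1)$ in supremum norm. For each $M$, their oscillations over pairs with $|F_{a,n}(u)-F_{a,n}(u')|\le M\epsilon$ are $o_p(1)$.

Since $F_{a,n}(u_{\widehat F_a}(\tau))=\tau+O_p(\epsilon)$ uniformly, (E1) gives $\widehat g_a^\xi(\tau)=\epsilon\sum_i\xi_i\phi_{a,\tau}(O_i)+o_p(1)$. Now reduce to $L_2$-nets, whose sizes are bounded in $n$, and apply the Lindeberg theorem to the empirical sums and conditionally to the multiplier sums (van der Vaart and Wellner, 1996, Sections 2.8–2.9). This yields:

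**(E2)** The bounded-Lipschitz distance from the law of $g^{(n)}$ to that of $g_n$ tends to zero. Its distance to the conditional law of $\widehat g^\xi$ tends to zero in probability.

Along a convergent sequence, the Gaussian oscillation bound and uniform convergence of covariances also give $g^{(n)}\rightsquigarrow g$.

### B.2 A Fixed Tuning

Let $t_n$ be $\eta$ plus the $(1-\alpha)$-quantile of $N_\vartheta(g^{(n)})$. Define the nonrandom quantities
$$
D_a(\sigma)=\operatorname{diam}\{y(u)-r_a(\sigma)F_{a,n}(u):|F_{a,n}(u)-\sigma|\le\epsilon t_nc_a(\sigma)\},
$$
$$
J_n(\vartheta)=\int\omega\,\{2t_nb+\epsilon^{-1}(D_0+D_1)\}\,d\sigma .
$$

**Lemma B.1.** *Along every admissible sequence and for every tuning,*
$$
\liminf_n P_n(B_\vartheta\text{ covers})\ge1-\alpha,\qquad \widehat J(\vartheta)-J_n(\vartheta)=o_p(1).
$$
*If the sequence converges, then $\inf_\vartheta\limsup_nJ_n(\vartheta)\le\mathcal A$.*

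*Proof.*

*Step 1: Coverage.* At $u=u_{F_{a,n}}(\tau)$ we have, exactly, $y(u)=Q_{a,n}(\tau)$ and $\widehat F_a(u)-\tau=\epsilon g_{a,n}(\tau)$. On the event $N_\vartheta(g_n)\le\widehat t$, definition (3) therefore gives
$$
Q_{a,n}(\tau)-\epsilon r_a(\tau)g_{a,n}(\tau)\in I_a(\tau)\qquad(\tau\in\mathcal T).
$$
On the same event $|r_1g_{1,n}-r_0g_{0,n}|\le\widehat t\,b$, so (4) covers.

Take any subsequence along which the tight variables $N_\vartheta(g^{(n)})$ converge in law. Their CDFs are log-concave, hence so is the limiting CDF. A log-concave CDF is strictly increasing wherever it lies in $(0,1)$, so the limit has a unique $(1-\alpha)$-quantile $t_*$. By (E2), both $t_n$ and $\widehat t$ tend to $t_*+\eta$, and
$$
\liminf P_n\{N_\vartheta(g_n)<t_*+\eta/2\}\ge1-\alpha .
$$
This proves coverage. It also shows that $t_n$ is bounded and $\widehat t-t_n=o_p(1)$.

*Step 2: The population area.* In Steps 2 and 3, fix an arm and write $F,Q,G,r,c,D$ for its quantities under $P_n$. If $u$ precedes $u'$ lexicographically, with $s=F(u)$ and $s'=F(u')$, then
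$$
dQ((s,s'))\le y(u')-y(u)\le dQ([s,s']).
\tag{7}
$$
Let $\rho_n$ be the total variation measure $|dQ-r\,d\tau|$ on $\mathcal T^+$. Its mass is bounded in $n$. By (7) and continuity of $r$, uniformly in $\sigma$,
$$
D(\sigma)\le\rho_n\{s:|s-\sigma|\le\epsilon t_nc(\sigma)\}+o(\epsilon).
$$
Fubini's theorem and uniform continuity of $c$ and $\omega$ give
$$
\epsilon^{-1}\int\omega D\,d\sigma\le2t_n\int\omega c\,d\rho_n+o(1).
\tag{8}
$$
Likewise, $\epsilon^{-1}\int D\,d\sigma=O(1)$ over a neighborhood of the support of $\omega$.

*Step 3: Sampling error acts as a change of variable.* On the support of $\omega$, define
$$
\sigma(\tau)=\tau-\int_\tau^{\tau+\epsilon}G(u_F(s))\,ds .
$$
By (E1), $\sigma(\tau)-\tau=O_p(\epsilon)$ and $\sigma'(\tau)=1+o_p(1)$, uniformly. For each $M$, (E1) also gives
$$
\widehat F(u)-\tau=F(u)-\sigma(\tau)+o_p(\epsilon)
\tag{9}
$$
uniformly over $|F(u)-\tau|\le M\epsilon$.

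Fix a small $\zeta>0$ and write $\sigma=\sigma(\tau)$. By (9), with probability tending to one, the following hold for all $\tau$:

- The set of $u$ in (3) lies between the two sets $\{u:|F(u)-\sigma|\le\epsilon(t_nc(\sigma)\mp\zeta)\}$.
- On that set, the expression in (3) is within $\zeta\epsilon$ of $y(u)-r(\sigma)\{F(u)-\sigma\}$.

By (7), it follows that
$$
|\operatorname{length}I_a(\tau)-D(\sigma)|\le2\,dQ(R_\sigma)+C\zeta\epsilon,\qquad
R_\sigma=\big\{s:\big||s-\sigma|-\epsilon t_nc(\sigma)\big|\le\zeta\epsilon\big\}.
$$
For fixed $s$ and large $n$, continuity of $c$ shows that $\{\sigma:s\in R_\sigma\}$ has length at most $8\zeta\epsilon$. Hence $\int dQ(R_\sigma)\,d\sigma\le8L\zeta\epsilon$.

Integrate against $\omega(\tau)\,d\tau$ and change variables to $\sigma$. The Jacobian is $1+o_p(1)$, $\omega$ is Lipschitz, and $\epsilon^{-1}\int D=O(1)$. Therefore
$$
\epsilon^{-1}\Big|\int\omega\operatorname{length}I_a\,d\tau-\int\omega D\,d\sigma\Big|\le C\zeta+o_p(1).
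$$
Since $\zeta$ is arbitrary, $\widehat J-J_n=o_p(1)$.

*Step 4: Passage to the limit.* Let $F$ be any CDF satisfying the range condition in (a), with almost-everywhere derivative $\dot F$ and quantile function $Q$. The absolutely continuous part of $dQ$ is its restriction to the set where $Q$ has a finite positive derivative. The preimage of this set under $F$ is the set where $F$ has a finite positive derivative, and there $\dot Q(F(y))=1/\dot F(y)$.

For nonnegative measures, $|\mu-\mu'|=\mu+\mu'-2(\mu\wedge\mu')$. Thus, for continuous $\psi$ supported in $\mathcal T^+$,
$$
\int\psi\,|dQ-r\,d\tau|=\int\psi r\,d\tau+\int_{\mathcal Y}\psi(F)\big[1-2\min\{1,r(F)\dot F\}\big]\,dy .
$$
Total variation convergence implies uniform convergence of $F$ and $L^1$ convergence of $\dot F$. The right side is continuous under these.

Let $t_\vartheta$ be the $(1-\alpha)$-quantile of $N_\vartheta(g)$. Along a convergent sequence, (8) now gives
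$$
\limsup_nJ_n(\vartheta)\le2(t_\vartheta+\eta)\Big[\int\omega b\,d\tau+\sum_a\int\omega c_a\,\big(d\nu_a+|\dot Q_a-r_a|\,d\tau\big)\Big].
\tag{10}
$$

*Step 5: A nearly optimal tuning.* Fix $\zeta>0$. By Lemma 3.1 and inner regularity, there is a compact $\mathcal K$ with $P(g\in\mathcal K)\ge1-\alpha$ and $\mathcal W(\mathcal K)\le\mathcal A+\zeta$. Let $M$ bound its paths.

For $\zeta'\in(0,1)$, choose $r_a$ within $\zeta'$ of $\dot Q_a$ in $L^1(\mathcal T)$. The functions $\max_{\mathcal K}|f_a|$ and $\max_{\mathcal K}|r_1f_1-r_0f_0|$ are continuous. Choose $c_a$ and $b$ above them and within $\zeta'$ of them on $\mathcal T$. Then $t_\vartheta\le1$, and on $\mathcal T$,
$$
b\le\sup_{\mathcal K}|\dot Q_1f_1-\dot Q_0f_0|+\zeta'+M\sum_a|\dot Q_a-r_a| .
$$
As $\eta\downarrow0$ we have $\omega\downarrow\mathbf 1_{\mathcal T}$, so the right side of (10) has limit at most $\mathcal W(\mathcal K)+C(1+M)\zeta'$. Let $\zeta'\to0$ and then $\zeta\to0$. ∎

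### B.3 Proof of Theorem 3.1

The first two conclusions of Lemma B.1 hold along every sequence $P_n\in\mathcal P_n$, hence uniformly over $\mathcal P_n$. For each $m$ there is therefore $n_m$ such that, for $n\ge n_m$ and $P\in\mathcal P_n$,
$$
\min_{k\le m}P(B_{\vartheta_k}\text{ covers})\ge1-\alpha-\frac1m,\qquad
P\Big(\max_{k\le m}|\widehat J(\vartheta_k)-J_n(\vartheta_k)|>m^{-4}\Big)\le\frac1m .
$$
Take $m=m_n$ to be the largest $m\le n$ with $n_m\le n$.

Let $k^*$ minimize $J_n(\vartheta_k)+V_k/m$ over $k\le m$. It is independent of the data, so $B_{\vartheta_{k^*}}$ covers with probability at least $1-\alpha-1/m$.

Outside the exceptional event above, $\widehat k\ne k^*$ requires two of these $m$ criteria to be within $2m^{-4}$ of each other. Each $V_k/m$ has density $m$, so this has probability at most $\binom m2\,4m^{-3}\le2/m$. Thus $\widehat B$ covers with probability at least $1-\alpha-4/m_n$, which proves (i). For fixed $m$, use the same argument with tolerances tending to zero.

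For each fixed $k$ and large $n$, rule (5) gives $\sqrt n\,|\widehat B|\le\widehat J(\vartheta_k)+1/m_n$. Lemma B.1 then proves (ii). ∎

## C Derivation and Proof for the Lower Bound

### C.1 Perturbations under Weak Proxies

**Lemma C.1.** *Let $(P_n)$ be categorical and $|dP_n'/dP_n-1|\le\delta=o(\kappa_n)$. Then $(P_n')$ is categorical and, uniformly in $y\in\mathcal Y$,*
$$
F'_{a,n}(y)=F_{a,n}(y)+E'\varphi_{a,y}+O(\delta^2/\kappa_n).
\tag{11}
$$
*If $\delta=O(\epsilon)$ and $(P_n)$ converges, then $(P_n')$ has the same limit.*

*Proof.* All moments in the bridge equations change by $O(\delta)$. Hence $\kappa_n'\sim\kappa_n$, and both bridges change by $O(\delta/\kappa_n)$ in supremum norm. The treatment-bridge formula and the domination condition give
$$
|dF'_{a,n}-dF_{a,n}|\le O(\delta/\kappa_n)\,dF_{a,n}.
$$
So $F'_{a,n}$ is a CDF, it is close to $F_{a,n}$ in total variation, and $(P_n')$ is categorical.

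The treatment bridge equation under $P_n'$ gives
$$
F'_{a,n}(y)=E'[h_{a,y}+\mathbf 1\{A=a\}q_a'(\mathbf 1\{Y\le y\}-h_{a,y})].
$$
The remainder in (11) is therefore $E'[\mathbf 1\{A=a\}(q'_a-q_a)(\mathbf 1\{Y\le y\}-h_{a,y})]$. The integrand is $O(\delta/\kappa_n)$ and has mean zero under $P_n$, which proves (11).

If $\delta=O(\epsilon)$, then $F'_{a,n}-F_{a,n}=O(\epsilon)$ and $\varphi'_{a,y}-\varphi_{a,y}=o(1)$, uniformly. Condition (d) gives $\sup_\tau\|\phi'_{a,\tau}-\phi_{a,\tau}\|_2\to0$. ∎

### C.2 Mutually Singular Parts

Assume $\nu_0\perp\nu_1$ on $\mathcal T$. We prove Theorem 3.2(i) with $\beta=0$ and $\limsup$. We may assume $\mathcal A>0$. By Lemma 3.1, choose $\alpha'>\alpha$ and then $\zeta>0$ such that
$$
w+\zeta+4L\zeta<\mathcal A(\alpha'),\qquad \frac{1-\alpha'+\zeta}{1-\zeta}+\zeta<1-\alpha .
\tag{12}
$$

*Step 1: A finite-dimensional submodel.* By martingale convergence in $C(\mathcal T)^2$, there are finitely many coordinates $g_{a_j}(\tau_j)$, $j\le p$, such that the conditional expectation $\bar g$ of $g$ given them satisfies
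$$
P(\|g-\bar g\|_\infty>\zeta)\le\zeta .
$$
Discarding redundant coordinates makes their covariance matrix $\Omega$ nonsingular. Then $\bar g_a(\tau)=v_a(\tau)^\top\chi$, where $v_a$ is continuous and $\chi$ has the standard Gaussian law $\gamma$ on $\mathbb R^p$.

Let $s_n=\Omega^{-1/2}(\phi_{a_j,\tau_j})_{j\le p}$. These scores are bounded and centered. They satisfy $Es_ns_n^\top\to I$ and $E[\phi_{a,\tau}s_n]\to v_a(\tau)$ uniformly. For $z$ in the ball $\mathbb D_R$ of radius $R$, define
$$
dP_{n,z}=(1+\epsilon z^\top s_n)\,dP_n .
$$
These laws lie in $\mathcal N_n(0,M)$ for some $M=M(R)$. By (11), $F_{a,n,z}-F_{a,n}=O(\epsilon)$ on $\mathcal Y$. By (11), (d) and $\epsilon/\kappa_n\to0$,
$$
F_{a,n,z}(y)=F_{a,n}(y)+\epsilon z^\top v_a(F_{a,n}(y))+o(\epsilon)
\tag{13}
$$
uniformly over $z\in\mathbb D_R$ and those $y$ with $F_{a,n}(y)\in\mathcal T$.

*Step 2: The area needed to cover a set of alternatives.* Write $\Delta_{n,z}$ for the QTE of $P_{n,z}$. For nonempty $H\subset\mathbb D_R$, put
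$$
\mathcal K_H=\{\tfrac12(z-z')^\top v:z,z'\in H\}.
$$
We claim that, uniformly over such $H$, any nonrandom band containing $\Delta_{n,z}$ almost everywhere for each $z\in H$ satisfies
$$
\sqrt n\,|B|\ge\mathcal W(\mathcal K_H)-o(1).
\tag{14}
$$

Let $\psi$ be continuous with compact support in $(\tau_L,\tau_U)$, with primitive $\Psi$, and let $z_n\to z$. Use $Q(\tau)=y_L+\int_{\mathcal Y}\mathbf 1\{F(y)<\tau\}\,dy$ and (13) to obtain
$$
\begin{aligned}
\epsilon^{-1}\!\int\psi\,(Q_{a,n,z_n}-Q_{a,n})\,d\tau
&=-\epsilon^{-1}\!\int_{\mathcal Y}\{\Psi(F_{a,n,z_n})-\Psi(F_{a,n})\}\,dy\\
&\longrightarrow-\int\psi\,z^\top v_a\,dQ_a .
\end{aligned}
\tag{15}
$$

Let $\mu$ be the sum of Lebesgue measure, $\nu_0$ and $\nu_1$ on $\mathcal T$. Let $e$ be the $\mu$-density of the vector measure $v_0\,dQ_0-v_1\,dQ_1$. The three components of $\mu$ are mutually singular. Almost everywhere for each of them, $e$ therefore equals $\dot Q_0v_0-\dot Q_1v_1$, $v_0$ and $-v_1$, respectively.

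Suppose $B_n$ contains $\Delta_{n,z_n^i}$ for $i\le k$, where $z^i_n\to z^i$. For test functions $\psi_{ij}\ge0$ with $\sum_{ij}\psi_{ij}\le1$,
$$
\operatorname{length}B_n\ge\sum_{ij}\psi_{ij}\,(\Delta_{n,z_n^i}-\Delta_{n,z_n^j})\quad\text{almost everywhere.}
$$
Integrate, apply (15), and take the supremum over the $\psi_{ij}$. Since $\mu$ is a finite Borel measure with no mass at the endpoints,
$$
\liminf\sqrt n\,|B_n|\ge\int\max_{i,j}(z^i-z^j)^\top e\,d\mu=\mathcal W(\mathcal K_{\{z^1,\dots,z^k\}}).
$$

The map $H\mapsto\mathcal W(\mathcal K_H)$ is Lipschitz in Hausdorff distance. At any fixed accuracy, subsets of $\mathbb D_R$ contain nets of bounded size, and such nets converge along subsequences. A sequence violating (14) would therefore contradict the last display.

*Step 3: Cheap sets have small Gaussian measure.* Suppose $\mathcal W(\mathcal K_H)\le w+\zeta$. Replacing $H$ by its closed convex hull leaves this cost unchanged. For every $x\in\mathbb R^p$, symmetry and log-concavity of $\gamma$ give, as in Anderson (1955),
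$$
\gamma(H-x)\le\gamma\big(\tfrac12(H-H)\big)\le P(\bar g\in\mathcal K_H)\le P(g\in\mathcal K_H^\zeta)+\zeta<1-\alpha'+\zeta .
\tag{16}
$$
The last inequality holds because $\mathcal W(\mathcal K_H^\zeta)<\mathcal A(\alpha')$, by (6) and (12).

*Step 4: Averaging over alternatives.* Give $z$ the uniform prior on $\mathbb D_R$ and put $S_n=\epsilon\sum_is_n(O_i)$. The scores are bounded, so under the joint law the log likelihood ratio at $z'$ is
$$
z'^\top S_n-|z'|^2/2+o_p(1),
$$
uniformly in $z'\in\mathbb D_R$. The posterior is thus within $o_p(1)$ in total variation of $N(S_n,I)$ conditioned on $\mathbb D_R$.

Also $S_n-z\rightsquigarrow\gamma$. Choose $R$ so large that $\gamma(\mathbb D_R-S_n)\ge1-\zeta$ with probability at least $1-\zeta$ for all large $n$.

Given any band $B_n$, let $H_n$ be the set of $z\in\mathbb D_R$ whose QTE it contains almost everywhere. If $\sqrt n|B_n|\le w$ and $n$ is large, then by (14) either $H_n$ is empty or (16) applies. Its posterior probability is then at most $(1-\alpha'+\zeta)/(1-\zeta)+o_p(1)$, outside an event of probability $\zeta$. Consequently,
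$$
\limsup_n\ \frac1{\operatorname{vol}\mathbb D_R}\int_{\mathbb D_R}P_{n,z}\big(B_n\text{ covers},\sqrt n|B_n|\le w\big)\,dz\le\frac{1-\alpha'+\zeta}{1-\zeta}+\zeta .
$$
By (12) this is below $1-\alpha$. ∎

### C.3 Proof of Theorem 3.2

*Step 1: The contaminated limit.* Under $P_n^\beta$, both $h_{1,y}$ and $F_{1,n}(y)$ are multiplied by $1-\beta$ on $\mathcal Y$. The treatment bridges and arm $0$ are unchanged. Thus $(P^\beta_n)$ is categorical for small $\beta$. Its limiting quantile function in arm $1$ is $Q_1(\tau_\beta)$, where $\tau_\beta=\tau/(1-\beta)$.

Let $T$ indicate that the original outcome $Y$ is retained. Then
$$
\varphi^\beta_{1,y}=(1-\beta)\varphi_{1,y}+Aq_1\,(T-1+\beta)\,\mathbf 1\{Y\le y\}.
$$
The second term is uncorrelated with every function of the original observation.

Let $\Lambda_n(\tau)$ be the function $y\mapsto E[Aq_1^2\mathbf 1\{Y\le y\}]$ evaluated at $u_{F_{1,n}}(\tau)$. By boundedness of $q_1$ and domination, the $\Lambda_n$ are uniformly bounded and uniformly Lipschitz. Every subsequence therefore has a further subsequence along which $\Lambda_n\to\Lambda$ uniformly. Along it, $(P_n^\beta)$ converges, with
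$$
g_0^\beta=g_0,\qquad g_1^\beta(\tau)=(1-\beta)g_1(\tau_\beta)+\sqrt{\beta(1-\beta)}\,\mathbb W(\Lambda(\tau_\beta)),
$$
where $\mathbb W$ is an independent Brownian motion.

As $\beta\to0$, we have $g^\beta\rightsquigarrow g$, uniformly in $\Lambda$. The dilated derivative converges to $\dot Q_1$ in $L^1(\mathcal T)$. The dilated singular part $\nu_1^\beta$ converges weakly on $\mathcal T$, because $\nu_1$ has no mass at the endpoints. By Lemma A.1, the constant $\mathcal A^\beta$ of the contaminated limit satisfies
$$
\mathcal A^\beta\to\mathcal A\quad\text{as }\beta\to0,\ \text{uniformly in }\Lambda .
\tag{17}
$$

*Step 2: Almost every dilation separates the singular parts.* This is the averaging argument behind the theorem of Wiener and Young (1933) on translates. Let $\nu_0$ be carried by a Lebesgue-null Borel set $S\subset(0,1)$. By Tonelli's theorem,
$$
\int_0^1\nu_1\{\sigma:(1-\beta)\sigma\in S\}\,d\beta=\int\operatorname{Leb}\{\beta:(1-\beta)\sigma\in S\}\,d\nu_1(\sigma)=0 .
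$$
So $\nu^\beta_1\perp\nu_0$ on $\mathcal T$ for almost every small $\beta$. The endpoint condition fails for only countably many $\beta$.

*Step 3: Part (i).* Fix one subsequence along which $\Lambda_n$ converges. By (17), $w<\mathcal A^\beta$ for small $\beta$. For almost every such $\beta$, Appendix C.2 applies to $(P_n^\beta)$ along this subsequence.

*Step 4: Part (ii).* For a small $\beta_0$, take
$$
\mathcal P_n=\bigcup_{\beta\le\beta_0}\mathcal N_n\big(\beta,(\sqrt n\kappa_n)^{1/2}\big).
$$
By Lemma C.1, every sequence from these classes is categorical, so Theorem 3.1 supplies $m_n$. For fixed $\beta$ and $M$, any sequence from $\mathcal N_n(\beta,M)$ has the same subsequential limits as $(P_n^\beta)$. By (17), their constants are below $w$ when $\beta$ is small. Theorem 3.1, applied along subsequences, completes the proof. ∎

### C.4 The Alternatives as Causal Models

Consider a fixed categorical law generated by a latent $U$ with as many values as each proxy. Assume $Y(a)\perp A\mid U,X$, $\ Y\perp Z\mid U,A,X$ and $W\perp(A,Z)\mid U,X$. Suppose that on each event $\{A=a\}$, the law of $(Y,U,W,Z,X)$ has a density bounded above and away from zero, relative to a probability measure for $Y$ times counting measure. Contamination preserves this overlap condition. We show that every $P'$ with $\|dP'/dP-1\|_\infty$ small is generated by a model of the same kind.

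Fix $X$, and let $u$ now denote a value of $U$. Keep the matrix $\Pi(w\mid u)=P(W=w\mid U=u)$, which is invertible because $\Sigma_a$ is. Solve
$$
\sum_u\Pi(w\mid u)\,p'(u,z,a)=P'(w,z,a),\qquad \sum_uK'(dy\mid u,a)\,p'(u,z,a)=P'(dy,z,a).
$$
The solutions are uniformly close to the unperturbed ones in density. Uniqueness forces each $K'(\cdot\mid u,a)$ to have mass one.

For each $(z,a)$, the measures $\Pi p'$, $K'p'$ and $P'(dy,w,z,a)$ are candidate two-way margins for $(y,u,w)$, and their one-way margins agree. By inclusion–exclusion, there is a uniformly small function, with no three-way interaction, whose two-way margins are the changes in these three measures. Adding it to the unperturbed density gives a positive density with the required margins.

Finally, draw the unobserved potential outcome from $K'(\cdot\mid U,1-A)$. The resulting model has observed law $P'$ and satisfies the three conditional independences.

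## D Proof of Theorem 3.3

*Part (i).* For attainment, repeat Appendix B with $r_0=r_1=b=0$ and the third term of $N_\vartheta$ omitted. Step 1 of Lemma B.1 shows that both $I_a$ cover. The bracket in (10) becomes $\sum_a\int\omega c_a\,dQ_a$.

For the lower bound, apply Step 2 of Appendix C.2 to each arm separately. This gives (14) with $\mathcal W^{\rm inv}$ and does not use mutual singularity. Lemma 3.1, inequality (6) and the remaining steps hold unchanged for $\mathcal W^{\rm inv}$.

*Part (ii).* The triangle inequality gives $\mathcal W\le\mathcal W^{\rm inv}$. The two functionals coincide if $\dot Q_0\dot Q_1=0$ almost everywhere. It remains to prove strict inequality otherwise.

*Step 1: Localization.* There are $\rho>0$ and $\tau_*\in\mathcal T$ such that $\{\min(\dot Q_0,\dot Q_1)\ge\rho\}$ has positive measure in every neighborhood of $\tau_*$ in $\mathcal T$. Write
$$
g(\tau)=\Gamma(\tau)\chi+g^\perp(\tau),
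$$
where $\chi=g(\tau_*)$ is independent of $g^\perp$. The matrix $\Gamma$ is continuous and $\Gamma(\tau_*)=I$. Choose a set $E$ of positive measure on which $\min(\dot Q_0,\dot Q_1)\ge\rho$ and $\|\Gamma-I\|_{\infty\to\infty}\le1/2$.

*Step 2: A first-order saving in area.* Let $P(g\in\mathcal K)\ge1-\alpha$ and $\mathcal W^{\rm inv}(\mathcal K)<\infty$. Put $c_a=\sup_{\mathcal K}|f_a|$, which is finite almost everywhere on $E$. Form $\mathcal K'$ by deleting the paths for which
$$
|\dot Q_1f_1-\dot Q_0f_0|>\dot Q_0c_0+\dot Q_1c_1-\rho\zeta\quad\text{somewhere on }E .
$$
Provided $\mathcal K'$ is nonempty, which Step 3 ensures for small $\zeta$,
$$
\mathcal W(\mathcal K')\le\mathcal W^{\rm inv}(\mathcal K)-2\rho\zeta\operatorname{Leb}(E).
$$

*Step 3: A second-order loss in probability.* For a deleted path, either $f$ or $-f$ satisfies
$$
\Big(\inf_E(c_0+f_0),\ -\inf_E(c_1-f_1)\Big)\in[0,\zeta]\times[-\zeta,0].
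$$
Take $f=g$ and condition on $g^\perp$. The pair on the left equals $\chi$ plus a function of $\chi$ that is $\tfrac12$-Lipschitz in the maximum norm. The values of $\chi$ satisfying the display therefore form a set of diameter at most $2\zeta$.

Since $\chi$ has a bounded density on $\mathbb R^2$ and $g$ is symmetric, the deleted paths have probability at most $C\zeta^2$. The constant $C$ does not depend on $\mathcal K$. Taking the infimum over $\mathcal K$ gives
$$
\mathcal A(\alpha+C\zeta^2)\le\mathcal A^{\rm inv}(\alpha)-2\rho\zeta\operatorname{Leb}(E).
$$
By Lemma 3.1, the left side is at least $\mathcal A(\alpha)-C'\zeta^2$. Taking $\zeta$ small proves $\mathcal A<\mathcal A^{\rm inv}$. ∎
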